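# Almost linearly many cutting planes for the min-cut and vertex separator problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The strongest semidefinite relaxation of Rendl and Sotirov for the three-partition min-cut problem has $O(n^3)$ inequalities, where $n$ is the order of the graph. In practice only a small part of them is used. We give guarantees for this practice. The errors are relative to the bound, which on meshes is far below the number of edges.

For every graph, all block sizes and fixed $\varepsilon$, some $O(n\log^3 n)$ of the inequalities reproduce all multicommodity flow bounds, up to a factor $1-\varepsilon$ in the demand term and an additive $\varepsilon$. For roughly balanced separators in graphs of bounded degree, $O(n^{1+\gamma})$ inequalities give an $\Omega(\gamma)$ fraction of the full bound $\sigma$, for every fixed $\gamma>0$. In the same setting, $O((n^2/\sigma)\log^3 n)$ inequalities give a $1-\varepsilon$ fraction. These two results allow a small change of the balance parameter and assume that $\sigma$ exceeds an absolute constant. They rest on procedures which turn an almost feasible matrix into a feasible one. The first procedure also applies to every fixed level of the exact subgraph hierarchy.

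In contrast, on sparse graphs with two blocks of linear size, the corresponding linear relaxation has value zero until $\Omega(n^2)$ inequalities on three vertices are present.

**Keywords** vertex separator · minimum cut · semidefinite programming · cutting planes · triangle inequalities

## 1 Introduction

Let $G$ be a graph with vertex set $V=\{1,\dots,n\}$, $n\ge3$, edge set $E$ and maximum degree $\Delta\ge1$. Given positive integers $m=(m_1,m_2,m_3)$ with sum $n$, the *min-cut problem* is

$$(\mathrm{MC})\qquad \mathrm{OPT}_{\mathrm{MC}}=\min\{e(S_1,S_2):\ (S_1,S_2,S_3)\text{ partitions }V,\ |S_s|=m_s\ \forall s\},$$

where $e(S_1,S_2)$ counts the edges between $S_1$ and $S_2$. The optimum is zero exactly when $G$ has a vertex separator $S_3$ with the prescribed sizes. Positive lower bounds for (MC) therefore give lower bounds on separators.

Rendl and Sotirov [18] study a sequence of semidefinite relaxations of (MC). On their test graphs only the strongest one, $SDP_4$, is consistently useful. It contains the $O(n^3)$ triangle inequalities of the boolean quadric polytope. They approximate it by adding at most $2n$ inequalities in each of at most 25 rounds. They also ran a cutting plane method without the semidefinite constraint on their example graph. After 100 rounds of up to $4n$ triangle inequalities, the bound was still zero.

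This paper asks how many inequalities are really needed, and what the semidefinite constraint contributes. Carathéodory's theorem shows that $O(n^2)$ inequalities always suffice. The difficulty in doing better is one of scale. A planar mesh has about $n$ edges and separators of size about $\sqrt n$, so an additive error of $\varepsilon|E|$ destroys the bound. We need errors that are relative to the bound itself.

We prove the following, for fixed $\varepsilon,\gamma\in(0,1)$. In each case the inequalities depend on the instance and are selected by a cutting plane scheme.

- For every graph and every $m$, some $O(n\log^3n)$ inequalities reproduce all multicommodity flow bounds, up to a factor $1-\varepsilon$ in the demand term and an additive $\varepsilon$ (Theorem 5).
- For roughly balanced separators, $O(n^{1+\gamma})$ inequalities give an $\Omega(\gamma/\Delta)$ fraction of the bound with all inequalities. Here the balance parameter changes by $o(1)$, and there is an additive loss of at most one (Theorem 9). For cut problems a similar statement holds at every fixed level of the exact subgraph hierarchy, with no dependence on degrees (Theorem 8).
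- In the same model, $O(\Delta^2(n+n^2/\sigma)\log^3n)$ inequalities give a $1-\varepsilon$ fraction of the full bound $\sigma\ge1$. Here the balance parameter changes by a factor $1-\varepsilon$ (Theorem 10).
- Without the semidefinite constraint, a positive bound needs $\Omega(n^2)$ inequalities on three vertices whenever $m_1,m_2=\Omega(n)$ and $|E|=o(n^2)$ (Theorem 11).

Section 2 describes the relaxations and earlier work. Section 3 analyses the cutting plane scheme. We compare its bound with flow bounds in section 4 and with the full model in section 5. Section 6 treats relaxations that need quadratically many inequalities, and section 7 concludes. The proof of the main technical result is given in section 8.

**Example 1** We illustrate the results on the $q\times q$ grid, so $n=q^2$. Let $m_1=m_2$ and $1\le m_3\le q/2$. List the vertices row by row and cut the list into $S_1,S_3,S_2$. This shows $\mathrm{OPT}_{\mathrm{MC}}\le q-m_3$. We will see that $O(n\log^3n)$ inequalities prove a lower bound of $(1-\varepsilon)q-2m_3-1$. The linear relaxation has value zero until it has about $n^2/12$ inequalities on three vertices.

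**Notation.** We write $\mathcal S_N^+$ for the positive semidefinite matrices of order $N$. The symbol $\langle\cdot,\cdot\rangle$ denotes the inner product of vectors and the trace inner product of matrices. The Frobenius norm is $\|\cdot\|_F$, and $I$ is the identity matrix. Logarithms are natural, and $L=\lceil\log_2n\rceil$. Constants hidden in $O(\cdot)$ are absolute in all numbered statements.

## 2 Overview of relaxations and earlier work

### 2.1 Semidefinite relaxations for (MC)

The variable in [18] is a matrix $Z\in\mathcal S_N^+$ with $N=2n+1$. We view it as the Gram matrix of vectors $a_1,\dots,a_n,b_1,\dots,b_n,v_0$ with

$$\|v_0\|^2=1,\quad \|a_i\|^2=\langle a_i,v_0\rangle,\quad \|b_i\|^2=\langle b_i,v_0\rangle,\quad \langle a_i,b_i\rangle=0. \tag{1}$$

We set

$$c_i=v_0-a_i-b_i,\qquad \ell_i=\|c_i\|^2,\qquad t_{ij}=\langle a_i,b_j\rangle+\langle a_j,b_i\rangle .$$

The vectors $a_i,b_i,c_i$ are pairwise orthogonal and sum to $v_0$. In particular $\operatorname{tr}Z\le N$. They represent the membership of $i$ in $S_1,S_2,S_3$, and the objective of (MC) becomes $\sum_{ij\in E}t_{ij}$.

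The edge constraints are

$$\langle a_i,b_j\rangle\ge0,\quad \langle a_j,b_i\rangle\ge0\qquad(ij\in E), \tag{2}$$

and the cardinality constraints are

$$\begin{gathered}\sum_i\|a_i\|^2=m_1,\qquad \sum_i\|b_i\|^2=m_2,\\ \sum_{i,j}\langle a_i,a_j\rangle=m_1^2,\qquad \sum_{i,j}\langle b_i,b_j\rangle=m_2^2,\qquad \sum_{i,j}\langle a_i,b_j\rangle=m_1m_2.\end{gathered} \tag{3}$$

Given (1) and $Z\succeq0$, the equations (3) say that $\sum_ia_i=m_1v_0$ and $\sum_ib_i=m_2v_0$. They imply $\sum_i\ell_i=m_3$.

There are two families of cutting planes. The *pair inequalities* are

$$\langle g_i,g_j\rangle\ge0, \tag{4}$$

for $i\neq j$ and any choice of $g_i\in\{a_i,b_i,c_i\}$ and $g_j\in\{a_j,b_j,c_j\}$. The *triple inequalities* are

$$\langle f_i-f_k,\ f_j-f_k\rangle\ge0, \tag{5}$$

$$\langle f_i+f_k-v_0,\ f_j+f_k-v_0\rangle\ge0, \tag{6}$$

for distinct $i,j,k$ and any choice of $f_x\in\{a_x,v_0-b_x\}$, $x\in\{i,j,k\}$. Under (1), the system (4)–(6) is equivalent to the system (16)–(20) of [18].

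A partition gives a matrix $Z$ in which each of $a_i,b_i,c_i$ is $0$ or $v_0$. The expectation of this matrix for a random partition is its *moment matrix*. At a moment matrix, the left side of (4) is the probability that $i$ and $j$ lie in two prescribed blocks. The left side of (5) is the probability that $f_k$ differs from both $f_i$ and $f_j$. The left side of (6) is the probability that all three agree.

For a set $\mathcal T$ of inequalities from (4)–(6), let

$$SDP_{\mathcal T}(m)=\min\Big\{\sum_{ij\in E}t_{ij}:\ Z\succeq0,\ (1),(2),(3),\ \mathcal T\Big\}.$$

The empty set gives the relaxation $SDP_2$ of [18], and the set of all inequalities gives $SDP_4$.

In the vertex separator problem the two sides need only be of roughly equal size. We model this by a balance parameter $\beta$ and define

$$\sigma_{\mathcal T}(\beta)=\min\Big\{\sum_{ij\in E}t_{ij}+\sum_i\ell_i:\ Z\succeq0,\ (1),(2),\ \mathcal T,\ \sum_{i,j}\langle a_i,b_j\rangle\ge\beta n^2\Big\}. \tag{7}$$

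We write $\sigma_4(\beta)$ when $\mathcal T$ contains all inequalities. We always assume $\beta n^2\le\lfloor n^2/4\rfloor$, so that (7) is feasible. Every separator with $|S_1||S_2|\ge\beta n^2$ has at least $\sigma_{\mathcal T}(\beta)$ vertices. Lower bounds on (7) also apply to (MC), because

$$SDP_{\mathcal T}(m)+m_3\ge\sigma_{\mathcal T}(m_1m_2/n^2).$$

**Lemma 1** *Let $Z\succeq0$ satisfy (1), and put $z_i=a_i-b_i$. Then for $i\ne j$*

$$\|z_i-z_j\|^2=4t_{ij}+\|c_i-c_j\|^2, \tag{8}$$

$$\|a_i-a_j\|^2+\|b_i-b_j\|^2=2t_{ij}+\|c_i-c_j\|^2\le2(t_{ij}+\ell_i+\ell_j). \tag{9}$$

*Proof* We have $\|z_i\|^2=\|a_i+b_i\|^2$ and $\langle a_i+b_i,a_j+b_j\rangle-\langle z_i,z_j\rangle=2t_{ij}$. Since $a_i+b_i=v_0-c_i$, this gives (8). By the parallelogram law, the left side of (9) equals $\frac12(\|z_i-z_j\|^2+\|c_i-c_j\|^2)$. Now use (8) and $\|c_i-c_j\|^2\le2\ell_i+2\ell_j$. □

### 2.2 Earlier work on the number of inequalities

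Adding a small selection of triangle inequalities to a semidefinite relaxation has been standard since Helmberg and Rendl [10], see also [15,17]. The exact subgraph hierarchy [1] extends the idea to larger vertex sets. The evidence for these methods is computational.

The closest theoretical results are the flow certificates of Leighton and Rao [14], Arora, Rao and Vazirani [3], and Feige, Hajiaghayi and Lee [8]. Fast algorithms for such certificates appear in [2,11,19]. For general graphs these works compare a certificate with the integer optimum, at a loss of order $\sqrt{\log n}$ or more. We compare instead with the value of the full relaxation on the given graph, which may be much closer to the optimum.

Our determinant potential comes from John ellipsoid arguments, see for instance Goemans et al. [9]. Counts similar to the one in Theorem 2 can also be obtained by sparsifying a dual solution with the theorems of [4,6]. Both approaches only make the omitted inequalities hold approximately.

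The usual repair of an approximate solution mixes it with an interior point, as in Raghavendra and Steurer [16]. For a violation $\delta$ this costs about $\delta|E|$. On a planar mesh one would need $\delta<n^{-1/2}$, and Theorem 2 would then give nothing below $n^2$.

Our main contribution is a repair at relative cost. Such a repair is not automatic. Lee and Moharrami [12] show that a metric can be within a constant factor of a squared Euclidean distance and still be far from every squared Euclidean distance that satisfies the triangle inequalities. We use the random clustering of Calinescu, Karloff and Rabani [5] and the summation over scales of Fakcharoenphol, Rao and Talwar [7]. Extending a map by random partitions is an idea that also appears in Lee and Naor [13].

## 3 The cutting plane scheme

Let $\mathcal K\subseteq\mathcal S_N^+$ be compact and convex, with $\operatorname{tr}Z\le N$ on $\mathcal K$. Fix $\delta,\eta\in(0,1]$ and write $\tilde Z=Z+\eta I$. The *center* of $\mathcal K$ is the maximizer of $\log\det\tilde Z$ over $\mathcal K$.

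We call an inequality $\langle C,Z\rangle\ge\gamma_0$ *$\delta$-violated* at $Z$ if

$$\gamma_0-\langle C,Z\rangle>\delta\|C\|_Z,\qquad\text{where }\|C\|_Z=\|\tilde Z^{1/2}C\tilde Z^{1/2}\|_F .$$

Given a family of candidate inequalities, the scheme repeats the following steps.

1. If $\mathcal K$ is empty, stop. Otherwise let $Z$ be its center.
2. If no candidate is $\delta$-violated at $Z$, stop and return $Z$.
3. Pick a $\delta$-violated candidate. Add to $\mathcal K$ closed convex constraints that imply it.

In our applications the initial set contains the constraint that the objective is at most a target $\tau$. If the scheme ends with the empty set, the added inequalities prove a bound larger than $\tau$. The best target can be located by bisection.

**Theorem 2** *Step 3 is executed at most $1+4N\delta^{-2}\log(1+1/\eta)$ times.*

*Proof* Let $Z$ be the current center, and let $Z'\in\mathcal K$ satisfy the chosen inequality. Put $W=\tilde Z^{-1/2}(Z'-Z)\tilde Z^{-1/2}$, with eigenvalues $\omega_s>-1$. Optimality of $Z$ gives $\operatorname{tr}W\le0$. Moreover

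$$\delta\|C\|_Z<\langle C,Z'-Z\rangle\le\|C\|_Z\|W\|_F,$$

so $\|W\|_F>\delta$. We use the elementary bound $\log(1+\omega)\le\omega-\frac14\min\{\omega^2,1\}$ for $\omega>-1$. It yields

$$\log\det\tilde Z'-\log\det\tilde Z=\sum_s\log(1+\omega_s)\le-\tfrac14\sum_s\min\{\omega_s^2,1\}\le-\delta^2/4 .$$

Hence every step that leaves a nonempty set lowers the maximum of $\log\det\tilde Z$ by at least $\delta^2/4$. On $\mathcal K$ this function lies between $N\log\eta$ and $N\log(1+\eta)$. □

The bound is linear in the order of the matrix, although the matrix has quadratically many entries. The next lemma interprets the stopping condition.

**Lemma 3**

1. *If $C=\sum_s\lambda_sP_s$ with $P_s\succeq0$, then $\|C\|_Z\le\sum_s|\lambda_s|\,(\langle P_s,Z\rangle+\eta\operatorname{tr}P_s)$.*
2. *If $C=\frac12(xy^{\mathrm T}+yx^{\mathrm T})$, then $\|C\|_Z^2\le(x^{\mathrm T}\tilde Zx)(y^{\mathrm T}\tilde Zy)$.*

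*Proof* Apply the triangle inequality for $\|\cdot\|_F$. For the first claim use $\|P\|_F\le\operatorname{tr}P$ for $P\succeq0$. For the second use $\|xy^{\mathrm T}\|_F=\|x\|\|y\|$. □

**Lemma 4** *Let $0\le\delta\le1/2$, and let positive numbers $p_{ij}=p_{ji}$, $i\ne j$, satisfy*

$$p_{ij}-p_{ik}-p_{kj}\le\delta(p_{ij}+p_{ik}+p_{kj}) \tag{10}$$

*for all distinct $i,j,k\in V$. Let $D$ be the shortest path metric of the complete graph with lengths $p$. Then $(1-2\delta L)p_{ij}\le D_{ij}\le p_{ij}$.*

*Proof* From (10) we get $(1-2\delta)p_{ij}\le p_{ik}+p_{kj}$. Split a simple path at its middle vertex and use induction. It follows that a simple $i$–$j$ path with at most $2^s$ edges has length at least $(1-2\delta)^sp_{ij}$. Take $s=L$ and apply Bernoulli's inequality. □

## 4 Bounds based on multicommodity flows

A *flow* assigns nonnegative weights to the simple paths of $G$, such that the total weight $\phi_{ij}$ on each edge $ij$ is at most one. Its *demand* $h_{ij}$ is the total weight of the paths with ends $i$ and $j$. Its *vertex load* is $\kappa=\max_i\frac12\sum_{j:\,ij\in E}\phi_{ij}$.

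We define

$$\rho_{ij}=t_{ij}+\tfrac12(\ell_i+\ell_j),\qquad \mu(h)=\min\Big\{\sum_{i<j}h_{ij}\rho_{ij}:\ Z\succeq0,\ (1),(3)\Big\}.$$

For a partition, $\rho$ is a metric on $V$. Summing it along the paths gives the *flow bound*

$$\mathrm{OPT}_{\mathrm{MC}}\ge\mu(h)-\kappa m_3 .$$

By (8) we have

$$4\rho_{ij}=\|z_i-z_j\|^2+\|c_i+c_j\|^2. \tag{11}$$

Let $\lambda_2(h)$ be the second smallest eigenvalue of the Laplacian with weights $h$. Then (11) and (3) give

$$\mu(h)\ge\frac{\lambda_2(h)}4\Big(m_1+m_2-\frac{(m_1-m_2)^2}n\Big)\ge\lambda_2(h)\frac{m_1m_2}n. \tag{12}$$

Thus the flow bounds include those from uniform flows [14] and from expander flows [3]. A flow may use $\binom n2$ commodities and long paths. The following theorem shows that the number of inequalities need not reflect this.

**Theorem 5** *For every $G$, $m$ and $\varepsilon\in(0,1)$ there is a set $\mathcal T$ of*

$$O\big(\varepsilon^{-2}n\log^2n\,\log(n/\varepsilon)\big)$$

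*inequalities from (4)–(6) such that every flow satisfies*

$$SDP_{\mathcal T}(m)\ge(1-\varepsilon)\mu(h)-\kappa m_3-\varepsilon .$$

*Proof* Let $\tau$ be the supremum of the right side over all flows. We start the scheme with the feasible set of $SDP_2$, restricted by $\sum_{ij\in E}t_{ij}\le\tau$. We take $\delta=\varepsilon/(2L)$ and $\eta=\varepsilon/(3n^2)$.

By (11), $\rho_{ij}=\langle P_{ij},Z\rangle$ for a matrix $P_{ij}\succeq0$ of trace 3. The candidates are the inequalities $\langle P_{ik}+P_{kj}-P_{ij},Z\rangle\ge0$. Expanding with (1) gives

$$\rho_{ik}+\rho_{kj}-\rho_{ij}=\langle a_i+b_k-v_0,\ b_k-b_j\rangle+\langle b_i+a_k-v_0,\ a_k-a_j\rangle+\langle c_j,c_k\rangle .$$

So each candidate is the sum of two inequalities (5) and one inequality (4). We add these three in step 3. Theorem 2 gives the stated count.

Suppose the scheme returns a matrix $Z$. By Lemma 3, the numbers $p_{ij}=\rho_{ij}+3\eta$ satisfy (10). By Lemma 4, every path from $i$ to $j$ has $p$-length at least $(1-\varepsilon)\rho_{ij}$. Since $t_{ij}\ge0$ on edges, every flow satisfies

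$$(1-\varepsilon)\mu(h)\le\sum_{ij\in E}\phi_{ij}p_{ij}\le\sum_{ij\in E}t_{ij}+\kappa\sum_i\ell_i+3\eta|E|\le\tau+\kappa m_3+\frac\varepsilon2 .$$

This contradicts the definition of $\tau$. Hence the scheme ends with the empty set, and $SDP_{\mathcal T}(m)>\tau$. □

**Example 2** We return to the grid. For each ordered pair of vertices, send $2/q^3$ units along the row of the first vertex and then along the column of the second. An edge is used by at most $q^3/2$ ordered pairs, so this is a flow. It has $h_{ij}=4/q^3$ and $\kappa\le2$. By (12),

$$\mu(h)\ge\frac{4m_1m_2}{q^3}=\frac{(q^2-m_3)^2}{q^3}\ge q-1.$$

Theorem 5 gives $SDP_{\mathcal T}(m)\ge(1-\varepsilon)q-2m_3-1$, as announced in Example 1.

## 5 Comparison with the full model

The flow bounds use the triangle inequalities only along paths of $G$. The full model may combine them with the semidefinite constraint in other ways. To compare with it, we construct matrices that satisfy all inequalities exactly.

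### 5.1 Repairing an almost feasible matrix

Let $D$ be a metric on $V$ and let $R>0$. Order $V$ uniformly at random, and let $\pi_R(i)$ be the first vertex within distance $R$ of $i$. We call the fibers of $\pi_R$ *clusters*. The following estimate is a form of the analysis in [5,7].

**Lemma 6** *For all $i\ne j$,*

$$\int_{D_{ij}}^\infty\Pr[\pi_R(i)\ne\pi_R(j)]\,dR\le2D_{ij}\log n .$$

*Proof* Let $B(R)$ be the closed ball of radius $R$ around $i$, and put $\psi(R)=\log|B(R)|$. Let $R\ge D_{ij}$. The balls of radius $R$ around $i$ and around $j$ both contain $B(R-D_{ij})$ and both lie in $B(R+D_{ij})$. So $\pi_R(i)=\pi_R(j)$ whenever the first vertex of $B(R+D_{ij})$ lies in $B(R-D_{ij})$. Therefore

$$\Pr[\pi_R(i)\ne\pi_R(j)]\le1-\frac{|B(R-D_{ij})|}{|B(R+D_{ij})|}\le\psi(R+D_{ij})-\psi(R-D_{ij}).$$

The integral of the right side telescopes, and $0\le\psi\le\log n$. □

A *correlation matrix* is a matrix $X\in\mathcal S_n^+$ with unit diagonal. Its *distances* are $d_{ij}=(1-X_{ij})/2$. We say that $X$ is *exact* on $U\subseteq V$ if its principal submatrix on $U$ is a convex combination of matrices $\xi\xi^{\mathrm T}$ with $\xi\in\{\pm1\}^U$.

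Let $\mathcal E_r$ be the set of correlation matrices that are exact on all sets of size $r$. This is level $r$ of the exact subgraph hierarchy [1]. Exactness on a triple is described by the four triangle inequalities

$$d_{ij}\le d_{ik}+d_{kj}\quad\text{(three choices of }k),\qquad d_{ij}+d_{ik}+d_{jk}\le2 .$$

The next theorem is our main technical result. Its proof is in section 8.

**Theorem 7** *Let $3\le r\le n$, $Q\ge16$ and $0<\eta\le1/Q$. Put*

$$\delta=\frac1{2r^2Q^2L},\qquad \Gamma=\frac{14\log(n/\eta)}{\log Q}.$$

*Let $X$ be a correlation matrix with distances $d$. Suppose that for each set $U$ of size $r$ there is a matrix $X^U$, exact on $U$, whose distances satisfy*

$$|d^U_{ij}-d_{ij}|\le\delta(d_{ij}+\eta)\qquad(i,j\in U). \tag{13}$$

*Then there is $X'\in\mathcal E_r$ whose distances satisfy, for all $i\neq j$,*

$$\max\Big\{\frac{d_{ij}}{24}-\eta,\ d_{ij}-\frac5Q\Big\}\le d'_{ij}\le\Gamma\,(d_{ij}+\eta). \tag{14}$$

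The point is that $\Gamma$ is a constant when $Q$ is any fixed positive power of $n$ and $1/\eta$ is polynomial in $n$. The bound (14) controls even those distances that are much smaller than $\delta$.

### 5.2 A constant fraction of the bound

We first state a consequence that holds for any relaxation in correlation matrices.

**Theorem 8** *Let $r,Q,\eta$ be as in Theorem 7, and let $\mathcal K$ be a compact convex set of correlation matrices. There is a family $\mathcal U$ of*

$$O\big(r^4Q^4\,n\log^2n\,\log(1/\eta)\big)$$

*sets of size $r$ with the following property. If some matrix in $\mathcal K$ is exact on all members of $\mathcal U$, then there are $X\in\mathcal K$ and $X'\in\mathcal E_r$ that satisfy (14).*

*Proof* We run the scheme with $\delta$ from Theorem 7. For each set $U$ of size $r$, the candidates are all inequalities $\sum_{i<j,\ i,j\in U}\lambda_{ij}d_{ij}\ge\gamma_0$ that are valid for matrices exact on $U$. When one is $\delta$-violated, we impose exactness on $U$ and put $U$ into $\mathcal U$. Theorem 2 gives the count.

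Under the stated hypothesis the scheme never reaches the empty set, so it returns a matrix $X\in\mathcal K$. Suppose that (13) fails for some $U$. Then the box defined by (13) is disjoint from the polytope of exact distance vectors on $U$. Strict separation gives a candidate with

$$\gamma_0-\sum\lambda_{ij}d_{ij}>\delta\sum|\lambda_{ij}|(d_{ij}+\eta).$$

Each $d_{ij}$ is a positive semidefinite form of trace $1/2$ in $X$. By Lemma 3 this candidate is $\delta$-violated, a contradiction. Hence Theorem 7 applies. □

Theorem 8 covers problems that minimize one nonnegative combination of distances subject to a lower bound on another, such as weighted balanced cuts. Let $r$ and $\gamma$ be fixed and let $1/\eta$ be polynomial in $n$. Then $O(n^{1+\gamma})$ of the $\binom nr$ subgraph constraints reproduce level $r$, up to the constant factors and the additive $\eta$ in (14).

We now turn to vertex separators.

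**Theorem 9** *Let $16\le Q\le n$. For every $G$ and $\beta$ there is a set $\mathcal T$ of $O(Q^4n\log^3n)$ triple inequalities such that*

$$\sigma_{\mathcal T}(\beta)\ge\frac{\log Q}{140\,\Delta\log n}\Big(\sigma_4\big(\beta-\tfrac3Q\big)-1\Big).$$

For fixed $\gamma\in(0,1)$ and large $n$, the choice $Q=n^{\gamma/5}$ gives $O(n^{1+\gamma})$ inequalities and the factor $\gamma/(700\Delta)$.

*Proof* Let $\tau$ be the right side. Take $r=3$ and $\eta=n^{-4}$, so that $\Gamma=70\log n/\log Q$. A matrix $Z\succeq0$ satisfying (1) defines two correlation matrices, with entries

$$\langle2a_i-v_0,2a_j-v_0\rangle\qquad\text{and}\qquad\langle2b_i-v_0,2b_j-v_0\rangle .$$

Their distances are $\|a_i-a_j\|^2$ and $\|b_i-b_j\|^2$. These are positive semidefinite forms of trace 2 in $Z$. Exactness of either matrix on a triple amounts to four inequalities from (5) and (6).

We start the scheme with the feasible set of (7) for $\mathcal T=\emptyset$, restricted to objective at most $\tau$. We use the candidates from the proof of Theorem 8 for both correlation matrices, and we run the scheme with $\eta/2$ in place of $\eta$. Theorem 2 gives the count.

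Suppose the scheme returns $Z$. As in the proof of Theorem 8, both correlation matrices satisfy (13). By (9),

$$\sum_{i<j}\big(\|a_i-a_j\|^2+\|b_i-b_j\|^2\big)\ge2\sum_{i<j}t_{ij}\ge2\beta n^2 .$$

So one of the two matrices has distances $d$ with $\sum_{i<j}d_{ij}\ge\beta n^2$. By (9) and (2), it also has $\sum_{ij\in E}d_{ij}\le2\Delta\tau$.

Apply Theorem 7 to this matrix. Write $X'$ as the Gram matrix of unit vectors $u_i$ orthogonal to $v_0$, and put

$$a_i'=\tfrac12(v_0+u_i),\qquad b_i'=\tfrac12(v_0-u_i).$$

These vectors satisfy (1), with $\ell_i'=0$ and $t'_{ij}=d'_{ij}$. Since $X'\in\mathcal E_3$, their restriction to any three vertices is the moment matrix of a random partition. So they satisfy all of (4)–(6). By (14),

$$\sum_{i,j}\langle a_i',b_j'\rangle=\sum_{i<j}d'_{ij}\ge\Big(\beta-\frac3Q\Big)n^2$$

and

$$\sum_{ij\in E}t'_{ij}\le2\Gamma\Delta\tau+\Gamma\eta|E|<2\Gamma\Delta\tau+1=\sigma_4\big(\beta-\tfrac3Q\big).$$

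This contradicts the definition of $\sigma_4$. Hence the scheme ends with the empty set, and $\sigma_{\mathcal T}(\beta)>\tau$. □

The degree enters because the repaired solution has an empty third block. It disappears if one compares with the following relaxation, which uses vertex lengths $x_i\ge0$:

$$\min\Big\{\sum_ix_i:\ X'\in\mathcal E_3,\ \ d'_{ij}\le x_i+x_j\ (ij\in E),\ \ \sum_{i<j}d'_{ij}\ge\big(\beta-\tfrac3Q\big)n^2\Big\}.$$

Indeed, by (9) and (14), the lengths $x_i=2\Gamma(\ell_i+\eta+\sum_{j>i,\,ij\in E}t_{ij})$ are feasible together with the matrix $X'$ above. They sum to at most $2\Gamma(\tau+n\eta)$.

### 5.3 Almost all of the bound

With more inequalities the constant factor becomes $1-\varepsilon$. Here we use that every inequality is an inner product of two vectors.

**Theorem 10** *Let $\varepsilon\in(0,1)$, and suppose that $\sigma=\sigma_4((1-\varepsilon)\beta)\ge1$. There is a set $\mathcal T$ of*

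$$O\Big(\frac{\Delta^2}{\varepsilon^2}\Big(n+\frac{n^2}\sigma\Big)\log^3n\Big)$$

*inequalities from (4)–(6) such that $\sigma_{\mathcal T}(\beta)\ge(1-\varepsilon)\sigma$.*

*Proof* Put

$$\tau=(1-\varepsilon)\sigma,\quad \theta=\frac\varepsilon{20L\Delta},\quad \alpha=\frac\theta{3024},\quad \eta=\min\Big\{1,\frac\sigma n\Big\},\quad \delta=\alpha\sqrt\eta .$$

We start the scheme with the feasible set of (7) for $\mathcal T=\emptyset$, restricted to objective at most $\tau$. The candidates are the inequalities (4)–(6), written as $\langle u,u'\rangle\ge0$ in the following four types.

- Type I: $\langle c_i,g_j\rangle\ge0$ with $g_j\in\{a_j,b_j,c_j\}$.
- Type II: $\langle a_i-a_j,b_j\rangle\ge0$. Under (1) this is $\langle a_i,b_j\rangle\ge0$.
- Type III: the inequalities (5).
- Type IV: $\langle a_i,a_j\rangle\ge0$, $\langle b_i,b_j\rangle\ge0$ and the inequalities (6).

Theorem 2 gives the count. Suppose the scheme returns $Z$. We derive a contradiction in three steps.

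*The violation at $Z$.* Each factor $u$ or $u'$ has norm at most one. Its coefficient vector in terms of $a_i,b_i,v_0$ has squared norm at most 3. Put

$$\nu=\min\{\|u\|^2,\|u'\|^2\}+3\eta .$$

Then $\eta\le\nu\le4$. By Lemma 3, every candidate satisfies

$$\langle u,u'\rangle\ge-\delta\sqrt{4\nu}\ge-2\alpha\nu. \tag{15}$$

Define

$$p_{ij}=\|a_i-a_j\|^2+\|b_i-b_j\|^2+\ell_i+\ell_j+3\eta\le7 .$$

We apply (15) to (5), once with all $f_x=a_x$ and once with all $f_x=v_0-b_x$. This gives $p_{ij}-p_{ik}-p_{kj}\le8\alpha p_{ik}$. Since $16\alpha L\le1/2$, Lemma 4 gives a metric $D$ with $p/2\le D\le p$.

The difference $f_i-f_k$ is one of $a_i-a_k$, $b_k-b_i$, $a_i-a_k-c_k$ and $a_i-a_k+c_i$. Hence

$$\|f_i-f_k\|^2+3\eta\le2p_{ik}. \tag{16}$$

*A random partition with enough slack.* Choose $R$ uniformly in $(0,7)$ and form the clusters of $\pi_R$ for the metric $D$. Give each cluster an independent uniform label from $\{1,2\}$. A vertex $i$ with $\ell_i+3\eta>R$ is *free*, and it receives an independent uniform label from $\{1,2,3\}$. Every other vertex receives the label of its cluster. Let $Z^\circ$ be the moment matrix of the resulting partition.

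We claim that the left side of every candidate at $Z^\circ$ is at least $\nu/1512$, where $\nu$ is evaluated at $Z$.

- Type I. With probability at least $\nu/7$, vertex $i$ is free, and so is $j$ in the case $g_j=c_j$. The required labels then occur with probability at least $1/9$.
- Type II. If $R<D_{ij}/2$, then $i$ and $j$ lie in different clusters. This has probability at least $p_{ij}/28\ge\nu/28$. The required labels then occur with probability at least $1/9$.
- Type III. If $R<\min\{D_{ik},D_{jk}\}/2$, then the cluster of $k$ contains neither $i$ nor $j$. By (16), this has probability at least $\nu/56$. The labels $1,1,2$ for $i,j,k$ then occur with probability at least $1/27$.
- Type IV. All vertices involved receive a prescribed common label from $\{1,2\}$ with probability at least $1/27\ge\nu/108$.

This proves the claim. Together with (15) and $\theta=3024\alpha$, it shows that $Z'=(1-\theta)Z+\theta Z^\circ$ satisfies all inequalities (4)–(6). The matrix $Z'$ is positive semidefinite and satisfies (1). It meets the balance constraint with parameter $(1-\theta)\beta\ge(1-\varepsilon)\beta$.

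*The cost of the repair.* An edge $ij$ is cut only if its ends lie in different clusters or one of them is free. By Lemma 6, this has probability at most

$$\tfrac17\big(D_{ij}+2D_{ij}\log n+\ell_i+\ell_j+6\eta\big)\le Lp_{ij}.$$

By (9) and (2), we have $\sum_{ij\in E}p_{ij}\le3\Delta(\tau+\eta n)\le6\Delta\sigma$. The expected size of the third block is at most $\tau+3\eta n\le4\sigma$. So the objective of (7) at $Z^\circ$ is at most $10L\Delta\sigma$.

The objective at $Z'$ is therefore at most $\tau+\varepsilon\sigma/2<\sigma$. This contradicts the definition of $\sigma$. Hence the scheme ends with the empty set, and $\sigma_{\mathcal T}(\beta)>\tau$. □

**Example 3** In the full model, $\rho$ is a metric. On the grid, the flow of Example 2 then gives

$$\sum_{ij\in E}t_{ij}+2\sum_i\ell_i\ge\frac4{q^3}\sum_{i<j}\rho_{ij}\ge4\beta q .$$

Hence $\sigma_4(\beta)\ge2\beta\sqrt n$. For fixed $\beta>0$ and $\varepsilon$, Theorem 10 needs $O(n^{3/2}\log^3n)$ inequalities. On graphs of bounded degree with $\sigma=\Omega(n)$, it needs only $O(n\log^3n)$.

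## 6 Relaxations that need quadratically many inequalities

We first drop the semidefinite constraint. The inner products in (1) and (3)–(6) are then read as linear expressions in the entries of a symmetric matrix $Z$.

For a set $\mathcal T$ of triple inequalities, let $RLT_{\mathcal T}(m)$ be the minimum of $\sum_{ij\in E}t_{ij}$ subject to (1), (3), all pair inequalities and $\mathcal T$. This is the linear relaxation of [18]. It contains the cardinality constraints in the aggregated form (3).

**Theorem 11** *We have $RLT_{\mathcal T}(m)=0$ whenever*

$$|E|+3|\mathcal T|\le\frac{\min\{m_1,m_2\}-1}{m_1+m_2-1}\binom n2 .$$

*Proof* We consider two random partitions. The first is uniform among the partitions with sizes $m$. The second chooses $S_3$ uniformly among the sets of size $m_3$. It then puts all other vertices into $S_1$ with probability $m_1/(m_1+m_2)$, and otherwise puts them all into $S_2$.

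Let $A$ and $B$ be the symmetric $3\times3$ matrices that give the joint distribution of the blocks of two distinct vertices, for the first and the second partition. They have the same marginals $m/n$ and the same third row and column. Moreover $B_{12}=0$, and for $s=1,2$

$$A_{ss}=\frac{m_s(m_s-1)}{n(n-1)},\qquad B_{ss}=\frac{m_s(m_1+m_2-1)}{n(n-1)} .$$

Let $F$ consist of the edges of $G$ and the pairs of vertices that occur together in a member of $\mathcal T$. Put $\theta=|F|/\binom n2$. By the hypothesis, $\theta<1$ and $A'=(A-\theta B)/(1-\theta)$ is nonnegative. So $A'$ is a joint distribution with marginals $m/n$.

Define $Z$ by using the marginals $m/n$ at every vertex, the distribution $B$ on the pairs in $F$, and the distribution $A'$ on all other pairs. Then (1) and (4) hold. The average over all pairs is $A$, so (3) holds. On the edges and on the triples of $\mathcal T$, the matrix $Z$ agrees with the moment matrix of the second partition. Hence $Z$ satisfies $\mathcal T$ and has objective value zero. By (4), no feasible matrix has a negative value. □

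For the grid of Example 1, the bound is therefore zero unless $|\mathcal T|\ge(\frac1{12}-o(1))n^2$.

Theorems 9 and 10 concern the roughly balanced model (7). The next proposition shows that they cannot be extended to $SDP_4$ with arbitrary prescribed sizes, even for degree two.

**Proposition 12** *Let $G$ consist of $n/3\ge3$ disjoint triangles, and let $m=(1,n-2,1)$. Then $SDP_4$ has a positive value, while $SDP_{\mathcal T}(m)=0$ whenever $3|\mathcal T|<\binom{n/3-1}2$.*

*Proof* Suppose that $SDP_4$ has value zero. Then $\langle a_i,a_j+c_j\rangle=\|a_i\|^2$ for each of the three vertices $j$ in the triangle of $i$. For all other $j$ this inner product is nonnegative. Since $\sum_j(a_j+c_j)=2v_0$, we get $2\|a_i\|^2\ge3\|a_i\|^2$. So all $a_i$ vanish, which contradicts $m_1=1$.

For the second claim, fix a vertex $x$. Among the triangles that avoid $x$ there are two, $T$ and $T'$, such that no member of $\mathcal T$ involves vertices of both. Let $u$ be a unit vector orthogonal to $v_0$. Put

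$$a_i=\tfrac16(v_0+\sqrt5\,u)\ \text{ on }T,\qquad a_i=\tfrac16(v_0-\sqrt5\,u)\ \text{ on }T',\qquad a_i=0\ \text{ elsewhere}.$$

Put $b_x=0$, and $b_i=v_0-a_i$ for $i\ne x$. These vectors satisfy (1)–(3) and have objective value zero. After deleting either $T$ or $T'$, they give the moment matrix of a random partition. Hence they satisfy $\mathcal T$. □

## 7 Conclusion

The semidefinite constraint reduces the number of cutting planes needed for the min-cut problem. With it, $O(n\log^3n)$ inequalities reproduce all flow bounds up to a fixed small error. Without it, the linear relaxation of [18] needs $\Omega(n^2)$ inequalities to be positive on sparse graphs with two blocks of linear size. For roughly balanced separators in graphs of bounded degree, $O(n^{1+\gamma})$ inequalities give a constant fraction of the full bound and $O((n^2/\sigma)\log^3n)$ give almost all of it, under the conditions of Theorems 9 and 10.

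We do not know whether $n^{1+o(1)}$ inequalities always give a $1-\varepsilon$ fraction of the full roughly balanced bound. We also do not know whether the factor $\Delta$ in Theorem 9 is necessary. Our scheme separates at the center of a level set, whereas the heuristic of [18] separates at an optimal solution, and we prove nothing about that heuristic. We have counted inequalities rather than arithmetic operations, and we have not optimized the constants.

## 8 Proof of Theorem 7

We split the distances into ranges whose endpoints differ by a factor $Q$. For each range we build a matrix in $\mathcal E_r$, and then we take a convex combination of these matrices.

**A metric.** Put $p_{ij}=d_{ij}+\eta$. Any three vertices lie in a common set $U$, and $d^U$ satisfies the triangle inequality. So (13) implies (10). Since $2\delta L\le1/(9Q^2)$ and $p_{ij}\le2$, Lemma 4 gives a metric $D$ with

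$$\max\Big\{\frac{p_{ij}}2,\ d_{ij}-\frac1{Q^2}\Big\}\le D_{ij}\le p_{ij}. \tag{17}$$

In particular, $D_{uv}-\eta\le d_{uv}\le2D_{uv}$ for all $u,v$, including $u=v$.

**One matrix for each range.** Let $W=\lfloor\log(1/\eta)/\log Q\rfloor\ge1$, and put $s_w=Q^{-w}$ for $w=0,\dots,W$. Then $s_W/Q<\eta\le s_W$. Define

$$K^0=X,\qquad K^w_{ij}=\exp(-d_{ij}/s_w)\quad(w\ge1).$$

For $w\ge1$, the matrix $K^w$ is a convex combination of the Hadamard powers of $X$, with Poisson weights of mean $1/(2s_w)$. So it is a correlation matrix.

Apply the same formulas to $X^U$ to get matrices $K^{w,U}$. These are exact on $U$, because exactness is preserved by Hadamard products and by convex combinations.

We claim that

$$|K^w_{ij}-K^{w,U}_{ij}|\le4\delta\qquad(i,j\in U). \tag{18}$$

For $w=0$ this follows directly from (13). For $w\ge1$, put $x=d_{ij}/s_w$ and $x'=d^U_{ij}/s_w$. Since $\eta\le s_w$, we have $|x-x'|\le\delta(x+1)$. Hence

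$$|e^{-x}-e^{-x'}|\le\delta(x+1)\,e^{1-(1-\delta)(x+1)}\le\frac\delta{1-\delta}\le2\delta .$$

Let $\theta=Q^{-2}$ and $\bar K^w=(1-\theta)K^w+\theta I$. On $U$ we can write

$$\bar K^w=(1-\theta)K^{w,U}+\theta(I+H),$$

where $H$ is symmetric with zero diagonal. By (18), $|H_{ij}|\le4\delta/\theta\le2/r^2$. So $1+\sum_{i<j}H_{ij}\xi_i\xi_j$ is a probability density with respect to the uniform measure on $\{\pm1\}^U$. Under this density the expectation of $\xi\xi^{\mathrm T}$ is $I+H$. This proves $\bar K^w\in\mathcal E_r$.

The distances of $\bar K^w$ are $\bar d^w_{uu}=0$ and

$$\bar d^w_{uv}=(1-\theta)\varphi_w(d_{uv})+\frac\theta2\qquad(u\ne v), \tag{19}$$

where $\varphi_0(x)=x$ and $\varphi_w(x)=\frac12(1-e^{-x/s_w})$ for $w\ge1$.

**Clustering.** The term $\theta/2$ in (19) is too large for pairs that are close. We remove it for most of these pairs by merging their vertices. Choose $R$ with density $1/(R\log Q)$ on the interval

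$$J_w=[s_w/Q^2,\ s_w/Q],$$

and form $\pi_R$ for the metric $D$. Define

$$X^w_{ij}=\mathbb E\,\bar K^w_{\pi_R(i),\pi_R(j)} .$$

The set $\mathcal E_r$ is convex, and it is closed under replacing the indices by their images under a map $V\to V$. So $X^w\in\mathcal E_r$. We write $d^w$ for its distances. Finally, set

$$X'=\lambda X^0+\sum_{w=1}^Ws_wX^w,\qquad \lambda=1-\sum_{w=1}^Ws_w\ge1-\frac1{Q-1}.$$

Then $X'\in\mathcal E_r$. It remains to check (14). Fix $i\ne j$, and write $u=\pi_R(i)$ and $v=\pi_R(j)$. Note that $|D_{uv}-D_{ij}|\le2R$.

**The upper bound.** We have $s_w\varphi_w(x)\le x$, and $\theta s_w\le R$ for $R\in J_w$. So if $u\ne v$, then

$$s_w\bar d^w_{uv}\le d_{uv}+R\le2D_{ij}+5R .$$

If $u=v$, the left side is zero. We take expectations and treat the radii $R\le D_{ij}$ separately. This gives

$$s_wd^w_{ij}\le7D_{ij}+\frac5{\log Q}\int_{J_w\cap[D_{ij},\infty)}\Pr[\pi_R(i)\ne\pi_R(j)]\,dR .$$

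The intervals $J_w$ have disjoint interiors. Summing over $w$, and using $\lambda\le s_0$ and Lemma 6, we obtain

$$d'_{ij}\le\Big(7(W+1)+\frac{10\log n}{\log Q}\Big)D_{ij}\le\Gamma\,(d_{ij}+\eta).$$

The last step uses $W+1\le2\log(1/\eta)/\log Q$.

**The additive lower bound.** We use only $w=0$, where $R\le1/Q$. By (17) and $\eta\le1/Q$,

$$\bar d^0_{uv}\ge d_{uv}-\theta\ge D_{ij}-\frac2Q-\eta-\theta\ge d_{ij}-\frac3Q-\frac2{Q^2}.$$

Since $d^0_{ij}\le1$, we get $d'_{ij}\ge d^0_{ij}-1/(Q-1)\ge d_{ij}-5/Q$.

**The multiplicative lower bound.** We may assume $d_{ij}>24\eta$, since otherwise there is nothing to prove. Then $D_{ij}>12\eta$ by (17).

Let $w\le W$ be the largest index with $4s_w\ge D_{ij}$. It exists because $D_{ij}\le2$. We have $D_{ij}>4s_w/Q$. This follows from maximality if $w<W$, and from $s_W/Q<\eta$ if $w=W$.

So every $R\in J_w$ satisfies $R\le D_{ij}/4$. It follows that $u\ne v$ and

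$$d_{uv}\ge\tfrac12D_{ij}-\eta\ge\tfrac38D_{ij}.$$

If $w=0$, then (19) gives

$$d'_{ij}\ge\lambda(1-\theta)\tfrac38D_{ij}\ge\tfrac1{12}D_{ij}.$$

If $w\ge1$, put $x=3D_{ij}/(8s_w)\le3/2$. In this range $1-e^{-x}\ge x/2$, and (19) gives

$$d'_{ij}\ge(1-\theta)\frac{s_wx}4=(1-\theta)\tfrac3{32}D_{ij}\ge\tfrac1{12}D_{ij}.$$

In both cases $d'_{ij}\ge d_{ij}/24$ by (17). □

## References

1. Adams, E., Anjos, M.F., Rendl, F., Wiegele, A.: A hierarchy of subgraph projection-based semidefinite relaxations for some NP-hard graph optimization problems. INFOR, 53, 40–48 (2015)
2. Arora, S., Kale, S.: A combinatorial, primal-dual approach to semidefinite programs. J. ACM, 63(2), Article 12 (2016)
3. Arora, S., Rao, S., Vazirani, U.: Expander flows, geometric embeddings and graph partitioning. J. ACM, 56(2), Article 5 (2009)
4. Batson, J., Spielman, D.A., Srivastava, N.: Twice-Ramanujan sparsifiers. SIAM J. Comput., 41, 1704–1721 (2012)
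5. Calinescu, G., Karloff, H., Rabani, Y.: Approximation algorithms for the 0-extension problem. SIAM J. Comput., 34, 358–372 (2005)
6. de Carli Silva, M.K., Harvey, N.J.A., Sato, C.M.: Sparse sums of positive semidefinite matrices. ACM Trans. Algorithms, 12(1), Article 9 (2016)
7. Fakcharoenphol, J., Rao, S., Talwar, K.: A tight bound on approximating arbitrary metrics by tree metrics. J. Comput. System Sci., 69, 485–497 (2004)
8. Feige, U., Hajiaghayi, M., Lee, J.R.: Improved approximation algorithms for minimum weight vertex separators. SIAM J. Comput., 38, 629–657 (2008)
9. Goemans, M.X., Harvey, N.J.A., Iwata, S., Mirrokni, V.: Approximating submodular functions everywhere. Proc. SODA, 535–544 (2009)
10. Helmberg, C., Rendl, F.: Solving quadratic (0,1)-problems by semidefinite programs and cutting planes. Math. Program., 82, 291–315 (1998)
11. Kolmogorov, V., Spalding-Jamieson, J.: Fast approximation algorithms for balanced edge and vertex separators. arXiv:2603.15782 (2026)
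12. Lee, J.R., Moharrami, M.: Bilipschitz snowflakes and metrics of negative type. Proc. STOC, 621–630 (2010)
13. Lee, J.R., Naor, A.: Extending Lipschitz functions via random metric partitions. Invent. Math., 160, 59–95 (2005)
14. Leighton, T., Rao, S.: Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. J. ACM, 46, 787–832 (1999)
15. de Meijer, F., Sotirov, R., Wiegele, A., Zhao, S.: Partitioning through projections: strong SDP bounds for large graph partition problems. arXiv:2205.06788 (2022)
16. Raghavendra, P., Steurer, D.: How to round any CSP. Proc. FOCS, 586–594 (2009)
17. Rendl, F., Rinaldi, G., Wiegele, A.: Solving Max-Cut to optimality by intersecting semidefinite and polyhedral relaxations. Math. Program., 121, 307–335 (2010)
18. Rendl, F., Sotirov, R.: The min-cut and vertex separator problem. Comput. Optim. Appl., 69, 159–187 (2018)
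19. Sherman, J.: Breaking the multicommodity flow barrier for $O(\sqrt{\log n})$-approximations to sparsest cut. Proc. FOCS, 363–372 (2009)
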